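# On existence tests and vertex nomination schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex nomination looks in a network $G_2$ for the counterpart of a given vertex of a network $G_1$, if that counterpart exists. We ask whether deciding that it exists can be easier than finding it. Let $G_2$ be obtained by sampling the vertices of an $m$-vertex network at a constant rate, with no assumption on the joint law of the networks. We turn any existence test of error $\varepsilon$ into a nomination scheme of error $\varepsilon+o(1)$ at every list length much larger than $\varepsilon\sqrt m$, using the test only as a black box. If the sampling rate available for nomination is higher by $\Delta$, the critical length drops to $\varepsilon/(\Delta+m^{-1/2})$. For networks with vertex features, this length is optimal throughout the range of $\varepsilon$ and $\Delta$. In particular, recovering the set of shared vertices with $o(\sqrt m)$ errors always suffices to match almost all of them, whereas recovering it with $\omega(\sqrt m)$ errors may leave almost all of them unmatchable. For networks without features, the factor $\sqrt m$ is optimal up to logarithms.

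## 1 Introduction

Networks collected on a common population rarely contain the same individuals. An analyst who follows a person, account or neuron from one network to another therefore has two questions to settle: whether the entity appears in the second network, and if so, which vertex it is.

The second question is the vertex nomination (VN) problem [18]. Lyzinski, Levin and Priebe [15] formulated it for essentially arbitrary pairs of random graphs, derived the Bayes optimal scheme, and showed that no rule is universally consistent. Their framework has since been extended to several vertices of interest [1] and to attributed networks [14]. The first question is present in [15] as well. The task there is to find a counterpart only if one exists, and the models contain *junk* vertices that have none. The loss, however, is defined only for *core* vertices, which do have one.

It is natural to ask how the two questions are related. Can an analyst be nearly certain that a vertex occurs in $G_2$, and still be unable to place it on a short list? If so, how long must the list be?

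We answer this when $G_2$ is a random induced subgraph of a network on $m$ vertices. Suppose existence can be tested with error $\varepsilon$ at sampling rate $q$, and we wish to nominate at a rate $r\ge q$. The critical list length is

$$
\kappa=\frac{\varepsilon}{r-q+m^{-1/2}}. \tag{1}
$$

Lists much longer than $\kappa$ achieve error $\varepsilon+o(1)$ in every model (Theorem 8). There are models with vertex features in which lists much shorter than $\kappa$ fail with probability tending to one, for every vertex (Theorem 12). Even without features, a test with vanishing error can coexist with the failure of all lists of length $\sqrt m/\log^6m$ (Theorem 14). This gap is fragile: after any fixed increase in the sampling rate, a test with vanishing error yields a scheme that ranks the counterpart first.

The rest of this section reviews related work and fixes notation. Section 2 defines existence tests, Section 3 converts them into VN schemes, and Section 4 shows that the conversion is optimal. Section 5 discusses what remains open. The main proofs are in Appendix A.

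### 1.1 Connections to graph matching and membership inference

Matching under partial overlap has been analyzed for correlated Erdős–Rényi graphs with sampled vertices [12], for heterogeneous edge-independent graphs with junk vertices [16], and for partially correlated Erdős–Rényi and Gaussian models [10]. These papers determine when the correspondence can be recovered in a specified model. We know of no earlier result, for general models, that bounds the difficulty of locating a shared vertex by the difficulty of recognizing that it is shared.

In the privacy literature the two tasks are called membership inference [20] and re-identification. Levi and Dagan [13] obtain reconstruction attacks on learning algorithms by applying a membership test to every candidate record. Here the analogous step would estimate which vertices of $G_1$ are in the core. Our subject is the further step of finding them in $G_2$.

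### 1.2 Search and decision in the classical setting

A familiar way to reduce search to decision is to alter part of the input and see whether the answer changes; see [2] for the planted clique problem. For VN this suggests deleting each vertex of $G_2$ in turn, and nominating those whose deletion makes the test reject. But an imperfect test may change its answer erratically, so that order $\varepsilon m$ vertices are nominated.

We instead average the effect of each deletion over further random deletions. The resulting score is a Banzhaf index [3], and Bessel's inequality limits the number of large scores, as in the list decoding of Goldreich and Levin [9].

Our lower bounds need monotone Boolean functions with many pivotal coordinates. We adapt Talagrand's random formulas [21], the tribes of Ben-Or and Linial [6], and the iterated majorities of growing fan-in of Mossel and O'Donnell [17]. We place them in networks by secret sharing [5, 11, 19]. Forms of secret sharing that conceal the participants are studied in [4, 7]. The property needed here is that, within a set able to reconstruct the secret, the indispensable members cannot be told apart.

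### 1.3 Notation and background

We write $[m]=\{1,\dots,m\}$, and $H[S]$ for the subgraph of $H$ induced by $S$. Logarithms are natural. Limits are taken as $m\to\infty$ with $q\in(0,1)$ fixed, and other parameters may depend on $m$.

A *nominatable distribution* [15] is a joint law for two labeled graphs whose vertex sets intersect in a core $C$. We will not need the independence condition that [15] places on the junk vertices. The labels of the second graph are hidden by an *obfuscating function* $\mathfrak o$, a bijection onto a set of fresh labels. A *VN scheme* $\Phi$ receives $G_1$, $\mathfrak o(G_2)$ and a vertex of interest $v^*$ of $G_1$, and orders the vertices of $\mathfrak o(G_2)$. As in [15, Section 4.3], vertices may carry features, which stay attached to them under obfuscation.

## 2 Existence tests

To test for a counterpart, we need a model in which it may be present or absent. We use independent vertex sampling, as in [12].

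**Definition 1 (Sampled pair).** A *parent pair* is a pair $(G_1,H)$ with any nominatable distribution, with or without features. Write $V=V(H)$ and $m=|V|$. *Sampling at rate $q$* places each vertex of $V$ in a set $S$ with probability $q$, independently of everything else, and sets $G_2=H[S]$. We observe $G_1$ and $\mathfrak o(G_2)$, where $\mathfrak o$ is a uniformly random bijection from $S$ to a fixed set of $|S|$ labels.

A vertex $v^*$ in the core of the parent pair has a counterpart in $G_2$ exactly when $v^*\in S$.

**Definition 2 (Existence error and nomination error).** An *existence test* $T$ maps $(G_1,\mathfrak o(G_2),v^*)$ to $\{0,1\}$. Its error at rate $q$ is

$$
\mathcal E(T;q)=\mathbb P_q(T=0\mid v^*\in S)+\mathbb P_q(T=1\mid v^*\notin S).
$$

The level-$k$ error of a VN scheme $\Phi$ at rate $r$ is

$$
L_k(\Phi;r)=\mathbb P_r\big(\operatorname{rank}_\Phi(\mathfrak o(v^*))>k\mid v^*\in S\big).
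$$

Tests and schemes may be randomized. The Bayes errors $\mathcal E^*(q)$ and $L_k^*(r)$ are the minima over all tests and all schemes. We write $\mathcal E^*(v;q)$ and $L_k^*(v;r)$ when the vertex of interest is $v$.

Guessing has existence error $1$, so $\mathcal E^*(q)\in[0,1]$.

**Remark 3.** Randomizing $\mathfrak o$ plays the role of the label-independence requirement of [15]. When $G_2$ is asymmetric, the two conventions have the same Bayes optimal scheme, which ranks by posterior probability. When $G_2$ has symmetries, ours prevents a scheme from profiting from its tie-breaking rule.

**Example 4 (Correlated Erdős–Rényi graphs).** Let $(G_1,H)$ be a $\rho$-correlated $\operatorname{ER}(m,p)$ pair. Given $S$, the pair $(G_1,G_2)$ is nominatable with core $S$. An existence test decides whether $v^*$ is a core vertex or a junk vertex.

One might expect that finding a counterpart is the harder task, so that a good scheme would give a good test. This is false.

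**Example 5 (Nomination without an existence test).** Give each $i\in[m]$ a fair coin. Form $H$ by joining $i$ to every $j>i$ when the coin of $i$ shows heads. Let $G_1$ be an independent copy of $H$, and let $v^*=1$.

If $v^*$ is sampled, it is isolated in $G_2$ or adjacent to all other vertices. More than $k$ vertices can have this property only if the first $k$ sampled coins agree. Hence $L_k^*(r)\le2^{1-k}$ at every rate.

On the other hand, the law of $\mathfrak o(G_2)$ given $S$ depends only on $|S|$. So $1-\mathcal E^*(q)$ is the total variation distance between $\operatorname{Bin}(m-1,q)$ and $1+\operatorname{Bin}(m-1,q)$, which is $O(m^{-1/2})$.

## 3 From existence tests to vertex nomination

We now show that the opposite implication holds for every parent pair. Given a test $T$ and $A\subseteq V$, let $f(A)$ be the probability that $T$ outputs $1$ on $G_1$, a uniformly relabeled copy of $H[A]$, and $v^*$. The parent pair is held fixed in this probability. For $A\subseteq S$, the value $f(A)$ is determined by the observed data and the set $\mathfrak o(A)$.

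**Definition 6 (Thinning scheme).** Let $\eta\in(0,1)$. Form $R\subseteq S$ by deleting each vertex independently with probability $\eta$, and give $w\in S$ the score

$$
\sigma(w)=\mathbb E_R\big[f(R\cup\{w\})-f(R\setminus\{w\})\big].
$$

The scheme $\Phi_{T,\eta}$ lists the vertices $\mathfrak o(w)$ by decreasing score, breaking ties at random.

This scheme uses the model only through $T$. It is simplest to analyze when thinning produces exactly the rate at which $T$ is known to work.

**Theorem 7.** *Let $0<q<r\le1$ and $\eta=1-q/r$. For every parent pair, every test $T$ and every $k\ge1$,*

$$
L_k(\Phi_{T,\eta};r)\le\mathcal E(T;q)\left(1+K^{-1/2}+K^{-1}\right),\qquad K=\frac{kq(r-q)}{r^2}.
$$

Sampling rates that differ by $o(m^{-1/2})$ are statistically indistinguishable. A little thinning is therefore available even when $r=q$, and this gives our main upper bound.

**Theorem 8.** *For each $q\in(0,1)$ there is a constant $\Gamma_q$ with the following property. Let $m\ge9/(1-q)^2$, $r\in[q,1]$, $\varepsilon\in(0,1]$ and $k\ge1$, and define $\kappa$ by (1). There is an $\eta$, depending only on these numbers, such that for every parent pair and every test with $\mathcal E(T;q)\le\varepsilon$,*

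$$
L_k(\Phi_{T,\eta};r)\le\varepsilon+\Gamma_q(\kappa/k)^{1/3}.
$$

*In particular,*

$$
L_k^*(q)\le\mathcal E^*(q)+\Gamma_q\left(\frac{\sqrt m\,\mathcal E^*(q)}{k}\right)^{1/3}. \tag{2}
$$

Both theorems, and the next remark, are proved in Appendix A.1.

**Remark 9.** The reduction is efficient. For $\zeta\in(0,1/2)$, the scores can be replaced by Monte Carlo estimates that use $O(m\zeta^{-2}\log(m/\zeta))$ calls to $T$. This multiplies the error bounds by at most $(1-2\zeta)^{-2}$ and adds $\zeta$. Computational hardness of nomination therefore transfers to existence testing.

**Corollary 10.** *For any sequence of parent pairs and any fixed $r>q$, the following hold.*

1. *If $\mathcal E^*(q)\to0$, then $L^*_{\lceil\sqrt m\rceil}(q)\to0$ and $L_1^*(r)\to0$.*
2. *If $\mathcal E^*(q)=o(m^{-1/2})$, then $L_1^*(q)\to0$.*
3. *If $L_1^*(r)\to1$, then $\mathcal E^*(q)\to1$.*

*Proof.* The first two parts follow from (2) and Theorem 7. For the third, $1-L_k^*\le k(1-L_1^*)$, so $L_k^*(r)\to1$ for each fixed $k$. Apply Theorem 7 and let $k\to\infty$. ∎

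**Example 4, continued.** A lower bound for nomination can be proved by revealing $S$ to the analyst. Here that leaves an ordinary correlated Erdős–Rényi matching problem on $|S|$ vertices, for which impossibility of partial recovery is well studied [8, 22]. The same device cannot be applied directly to existence testing, since revealing $S$ gives away the answer. Part 3 of Corollary 10 transfers the lower bound nonetheless, at the price of an arbitrarily small change in rate.

Applying (2) to every vertex relates recovery of the core to recovery of the correspondence.

**Corollary 11.** *Suppose that $C=V$ and $m\ge 9/(1-q)^2$, and that at rate $q$ some estimator $\widehat S$ satisfies $\mathbb E|\widehat S\triangle S|\le D$. Put $\bar\varepsilon=D/(m\min(q,1-q))$. Then*

$$
\frac1m\sum_{v\in V}L_k^*(v;q)\le\bar\varepsilon+\Gamma_q\left(\bar\varepsilon\sqrt m/k\right)^{1/3}.
$$

*In particular, if $D=o(\sqrt m)$, then all but $o(m)$ sampled vertices, in expectation, can be nominated correctly at rank one.*

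*Proof.* The test $\mathbf 1\{v\in\widehat S\}$ has error at most $\mathbb P(v\in\widehat S\triangle S)/\min(q,1-q)$. So the average of $\mathcal E^*(v;q)$ is at most $\bar\varepsilon$. Average (2) and use concavity. ∎

## 4 Optimality of the list length

A Bayes optimal scheme knows the whole model, and might be expected to do much better than a black-box reduction. In the worst case it does not. In all the models below, $G_1$ and $H$ are independent and identically distributed on $C=[m]$. The difficulty is thus unrelated to the change of behavior between networks exhibited in [15, Section 4.2].

### 4.1 Networks with vertex features

**Theorem 12.** *Let $\varepsilon\in(0,1]$, $r\in[q,1]$ and $k\ge1$ be any sequences with $k/\kappa\to0$. There are parent pairs with features such that, uniformly over $v\in[m]$,*

$$
\mathcal E^*(v;q)\le\varepsilon\qquad\text{and}\qquad L_k^*(v;r)\to1.
$$

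The proof is in Appendix A.3. Certain sets of vertices, all containing $v$, can jointly certify that $v$ is present. A typical sample contains such sets. However, the ones it contains have many other vertices in common, and nothing in the certificates distinguishes $v$ from these. An entropy argument shows that certificates for the other vertices do not remove the ambiguity.

Take $r=q$, $k=1$ and $\varepsilon=D/m$, where $D\le m$ and $D/\sqrt m\to\infty$. Then the core can be estimated with at most $D$ expected errors, while every procedure matches only $o(m)$ vertices in expectation. The threshold $\sqrt m$ in Corollary 11 is therefore sharp.

**Remark 13.** The term $m^{-1/2}$ in (1) comes from the fluctuation of $|S|$. Suppose instead that $S$ is uniform among sets of a fixed size $s<m$, and let the certifying sets be the $s$-sets containing $v^*$. Lemmas 15 and 17 below give a model with an error-free test in which every scheme has level-$k$ error at least $1-k/s$. This is chance performance.

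### 4.2 Networks without features

The features used for Theorem 12 have exponential dimension, whereas a graph stores fewer than $m$ bits per vertex. A more economical construction shows that the gap persists for ordinary graphs.

**Theorem 14.** *For each $q\in(0,1)$ and each statement below, there are parent pairs without features for which it holds.*

1. *For $v^*=1$, we have $\mathcal E^*(q)\to0$ and $L_k^*(q)\to1$ with $k=\lfloor\sqrt m/\log^6m\rfloor$.*
2. *Uniformly over all but $o(m)$ vertices $v$, we have $\mathcal E^*(v;q)\to0$ and $L_k^*(v;q)\to1$ with $k=\lfloor m^{1/4}/\log^5m\rfloor$.*

The proof is in Appendix A.4. By part 1, the length $\sqrt m$ in Corollary 10 is optimal for ordinary graphs up to a power of $\log m$. By part 2, almost the entire core of two ordinary graphs can be identifiable while almost none of it can be matched.

## 5 Discussion

No VN rule is consistent for all nominatable distributions [15]. Nevertheless, a single reduction converts existence tests into nomination schemes for all of them, and (1) is the list length it needs. In privacy terms, resistance to re-identification in a released sample does not imply that membership is hidden. Resistance to re-identification in a slightly larger sample does imply it.

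Several questions remain open. Without features, we have proved optimality of the factor $\sqrt m$ only when the existence error tends to zero slowly, and have not shown that the dependence on $\varepsilon$ in (1) is sharp. We do not know whether the exponent $1/4$ in Theorem 14 can be raised to $1/2$. Our lower bounds use strongly dependent edges or features, so the gap may be smaller in edge-independent models. Finally, Example 5 concerns one vertex. We do not know whether bounded lists for almost all vertices force a nontrivial existence test for a positive fraction of them.

## Appendix A. Proofs of main results

### A.1 Theorems 7 and 8 and Remark 9

*Proof of Theorem 7.* Condition on the parent pair and on a sample $S\ni v^*$. Put

$$
X=1-\sigma(v^*)=\mathbb E_R\big[1-f(R\cup\{v^*\})\big]+\mathbb E_R f(R\setminus\{v^*\})\ge0.
$$

Let $g(R)=f(R)-\mathbf 1\{v^*\in R\}$. Since $|g|\le1$,

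$$
\mathbb E_Rg^2\le\mathbb E_R|g|=(1-\eta)\,\mathbb E_R\big[1-f(R\cup\{v^*\})\big]+\eta\,\mathbb E_Rf(R\setminus\{v^*\})\le X.
$$

The variables $\chi_w=(\mathbf 1\{w\in R\}-1+\eta)/\sqrt{\eta(1-\eta)}$, for $w\in S$, are orthonormal. For $w\ne v^*$ we have $\mathbb E_R[g\chi_w]=\sqrt{\eta(1-\eta)}\,\sigma(w)$. Bessel's inequality gives

$$
\eta(1-\eta)\sum_{w\in S\setminus\{v^*\}}\sigma(w)^2\le X. \tag{3}
$$

Suppose that $\mathfrak o(v^*)$ has rank greater than $k$. Then at least $k$ other vertices have score at least $1-X$. Note that $K=k\eta(1-\eta)$. If $X<1$, then (3) gives $K(1-X)^2\le X$. Hence $X>0$, and $u=1/X-1$ satisfies $Ku^2\le1+u$. This forces $u\le K^{-1/2}+K^{-1}$, so

$$
X\ge\left(1+K^{-1/2}+K^{-1}\right)^{-1}. \tag{4}
$$

Inequality (4) also holds if $X\ge1$.

Now average over the parent pair and over $S$, given $v^*\in S$. The set $R\setminus\{v^*\}$ is a sample of $V\setminus\{v^*\}$ at rate $r(1-\eta)=q$, independent of the parent pair. Thus $\mathbb EX=\mathcal E(T;q)$, and Markov's inequality applied to (4) finishes the proof. ∎

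*Proof of Theorem 8.* Take $\Gamma_q=\sqrt{2/q}+2/q+(q(1-q))^{-1/2}$. Put $x=\kappa/k$. The claim is trivial for $x\ge1$, so assume $x<1$. Define

$$
r'=\begin{cases}r&\text{if }r-q\ge m^{-1/2},\\ r+x^{1/3}m^{-1/2}&\text{otherwise.}\end{cases}
$$

In the second case, the assumption on $m$ gives $r'<1$ and $r(1-r)\ge\frac23q(1-q)$.

Let $\eta=1-q/r'$, and apply Theorem 7 at rate $r'$, where $K\ge kq(r'-q)$. In the first case $\kappa\ge\varepsilon/(2(r-q))$, so $\varepsilon/K\le2x/q$. In the second case $\kappa\ge\varepsilon\sqrt m/2$, so $\varepsilon/K\le2x^{2/3}/q$. Since $\varepsilon K^{-1/2}\le(\varepsilon/K)^{1/2}$, both cases give

$$
L_k(\Phi_{T,\eta};r')\le\varepsilon+\left(\sqrt{2/q}+2/q\right)x^{1/3}.
$$

In the second case it remains to pass from $r'$ to $r$. The Kullback–Leibler divergence of $\operatorname{Bernoulli}(r')$ from $\operatorname{Bernoulli}(r)$ is at most $(r'-r)^2/(r(1-r))$. By Pinsker's inequality, the two laws of $S$ given $v^*\in S$ have total variation distance at most

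$$
\left(\frac{m(r'-r)^2}{2r(1-r)}\right)^{1/2}\le\frac{x^{1/3}}{\sqrt{q(1-q)}}.
$$

This bounds the change in the error of any fixed scheme, and proves the first assertion. For (2), take $\varepsilon=\mathcal E^*(q)$, or let $\varepsilon\downarrow0$ if $\mathcal E^*(q)=0$. ∎

*Proof of Remark 9.* By Hoeffding's inequality, the stated number of calls estimates all scores to within $\zeta$ with probability at least $1-\zeta$. On this event, a rank greater than $k$ implies that $k$ other vertices have true score at least $b-X$, where $b=1-2\zeta$. The derivation of (4) then applies with $X/b$ and $Kb$ in place of $X$ and $K$. It gives $X\ge b^2(1+K^{-1/2}+K^{-1})^{-1}$. The rest of both proofs is unchanged. ∎

### A.2 Two lemmas for the lower bounds

From now on $G_1$ is an independent copy of $H$. It does not affect the Bayes errors, and we ignore it. A *feature model* is a random array $Y=(Y_w)_{w\in V}$, regarded as an edgeless graph $H$ with features. The *success probability* of a scheme is one minus its level-$k$ error.

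**Lemma 15.** *Condition on $S\ni v^*$ and possibly on some of the randomness defining $H$. Suppose that the conditional law of $H[S]$ is invariant under permutations of a set $P$ with $v^*\in P\subseteq S$. Then every scheme has conditional success probability at most $k/|P|$.*

*Proof.* Let $\tau$ transpose $v^*$ and $w\in P$. The pair $(\tau(H[S]),\mathfrak o\circ\tau)$ has the same law as $(H[S],\mathfrak o)$ and produces the same observation. So the ranks of $\mathfrak o(w)$ and $\mathfrak o(v^*)$ have the same law. At most $k$ members of $\mathfrak o(P)$ have rank at most $k$. ∎

The next lemma extends a construction from one vertex to all of them. Let $Y$ be a feature model with vertex of interest $v^*$. For each $v\in V$, independently, let $Y^v$ be a copy of $Y$ relabeled by a uniformly random permutation that takes $v^*$ to $v$. The *superposition* of $Y$ gives vertex $w$ the feature $(Y_w^v)_{v\in V}$.

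**Lemma 16.** *Suppose that $Y$ has $\mathcal E^*(q)\le\varepsilon$ and $1-L_k^*(r)\le p<1$. Then its superposition satisfies, for every $v\in V$,*

$$
\mathcal E^*(v;q)\le\varepsilon,\qquad 1-L_k^*(v;r)\le\frac2{\log(1/p)}.
$$

*Proof.* For the first claim, apply the optimal test for $Y$ to the array $Y^v$.

For the second, condition on $S$ and put $s=|S|$. Let $O_v$ be the obfuscated restriction of $Y^v$ to $S$, and let $O=(O_v)_{v\in V}$. The arrays $O_v$ are independent given $\mathfrak o$. The law of $O_v$ depends on $\mathfrak o$ only through $\mathfrak o(v)$ when $v\in S$, and not at all when $v\notin S$. Writing $\mathsf H$ for entropy and $\mathsf I$ for mutual information, we get

$$
\begin{aligned}
\sum_{v\in S}\mathsf H(\mathfrak o(v)\mid O)\ge\mathsf H(\mathfrak o\mid O)&\ge\log s!-\sum_{v\in S}\mathsf I(\mathfrak o(v);O_v)\\
&\ge\sum_{v\in S}\mathsf H(\mathfrak o(v)\mid O_v)-s,
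\end{aligned}
$$

where the last step uses $\log s!\ge s\log s-s$.

Fix $v\in S$, and let $\nu$ and $\mu$ be the posterior laws of $\mathfrak o(v)$ given $O$ and given $O_v$, respectively. All members of $S$ play the same role, so

$$
\mathbb E\operatorname{KL}(\nu\|\mu)=\mathsf H(\mathfrak o(v)\mid O_v)-\mathsf H(\mathfrak o(v)\mid O)\le1. \tag{5}
$$

Because of the random relabeling, the law of $(O_v,\mathfrak o(v))$ depends on $S\ni v$ only through the observed number $s$. Hence $\mu$ is also the posterior when $S$ is not revealed.

Let $\mathcal L$ be the top $k$ of a deterministic Bayes optimal scheme for the superposition. Averaging also over $S\ni v$, put $\alpha=\mathbb E\nu(\mathcal L)$ and $\beta=\mathbb E\mu(\mathcal L)$. Then $\alpha=1-L_k^*(v;r)$. Also $\beta\le p$, since $\mu(\mathcal L)$ is at most the sum of the $k$ largest masses of $\mu$. By (5), data processing and convexity,

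$$
1\ge\operatorname{KL}\big(\operatorname{Bernoulli}(\alpha)\,\|\,\operatorname{Bernoulli}(\beta)\big)\ge\alpha\log(1/p)-\log2.\qquad∎
$$

### A.3 Theorem 12

**Lemma 17.** *Let $\mathcal W$ be a family of nonempty subsets of $V$, and put $\mathcal W_S=\{A\in\mathcal W:A\subseteq S\}$. There is a feature model with the following properties for every $S$. The obfuscated features of $S$ almost surely determine whether $\mathcal W_S$ is empty. The law of $(Y_w)_{w\in S}$ is invariant under every permutation of $S$ that preserves $\mathcal W_S$.*

*Proof.* The features lie in $(\mathbb R/\mathbb Z)^{2^m}$. Assign distinct coordinates to the members of $\mathcal W$ uniformly at random, and then fill the coordinates independently. In the coordinate assigned to $A$, the $m$ entries are uniform subject to the entries on $A$ summing to zero. In an unassigned coordinate, they are independent and uniform.

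If $A\not\subseteq S$, then the entries on $S$ in the coordinate of $A$ are independent and uniform. The restriction of $Y$ to $S$ is therefore obtained by applying the same recipe to $(S,\mathcal W_S)$, which proves invariance. Almost surely, a nonempty $A\subseteq S$ has zero sum in some coordinate exactly when $A\in\mathcal W_S$. ∎

*Proof of Theorem 12.* By Lemma 16, it is enough to treat one vertex $v^*$. Put $\delta=r-q+m^{-1/2}$. Since $k\ge1$, we have $\kappa\to\infty$ and $\delta\to0$. Define

$$
\ell=\left\lceil\sqrt{k\kappa}/\varepsilon\right\rceil,\qquad M=\left\lfloor\varepsilon(1-q)^{-\ell}\right\rfloor.
$$

Then $\ell\delta\to0$ and $\varepsilon\ell/k\to\infty$. In particular $\ell=o(\sqrt m)$. Also $M\to\infty$, because $(1-q)^{-\ell}\ge q\ell$.

Draw $M$ independent uniform $\ell$-subsets of $V\setminus\{v^*\}$, called *clauses*. Let $\mathcal W$ consist of the sets that contain $v^*$ and meet every clause. Given $\mathcal W$, draw the features from Lemma 17.

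*The test.* Accept when $\mathcal W_S$ is nonempty. This never happens if $v^*\notin S$. If $v^*\in S$, the test rejects only when $S$ misses a clause. At rate $q$, this has probability at most $M(1-q)^\ell\le\varepsilon$.

*Nomination.* Sample at rate $r$, given $v^*\in S$. Let $P$ be the intersection of the members of $\mathcal W_S$, with $P=S$ if there are none. Permutations of $P$ preserve $\mathcal W_S$, so Lemma 15 applies given $S$ and the clauses.

Call $w\in S\setminus\{v^*\}$ *essential* if some clause meets $S$ in exactly $\{w\}$. Every essential vertex lies in $P$. It therefore suffices to show that the number $Q$ of essential vertices satisfies $Q/k\to\infty$ in probability.

Put $N=m-1$ and $s=|S|-1$, so that $s/N=q+O_{\mathbb P}(\delta)$. Given $S$, a clause meets $S$ in exactly a specified vertex $w\ne v^*$ with probability

$$
p=\frac{\binom{N-s}{\ell-1}}{\binom N\ell}=\frac\ell N\prod_{i=0}^{\ell-2}\frac{N-s-i}{N-1-i}=(1+o_{\mathbb P}(1))\frac\ell N(1-q)^{\ell-1}.
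$$

The last equality holds because the factors are uniformly $1-q+O_{\mathbb P}(\delta)$ and $\ell\delta\to0$. Thus $Mp=(1+o_{\mathbb P}(1))\,\varepsilon\ell/((1-q)N)$, which tends to zero, and

$$
\mathbb E[Q\mid S]=s\left(1-(1-p)^M\right)=(1+o_{\mathbb P}(1))\frac q{1-q}\,\varepsilon\ell.
$$

Given $S$, the events that two distinct vertices are essential have nonpositive covariance, since $(1-2p)^M\le(1-p)^{2M}$. Hence $\operatorname{Var}(Q\mid S)\le\mathbb E[Q\mid S]$. As $\varepsilon\ell/k\to\infty$, Chebyshev's inequality gives $Q/k\to\infty$ in probability. ∎

### A.4 Theorem 14

We first construct short features, and then store them in edges.

**Lemma 18.** *For each large $N$, let $\mathbb F$ be a finite field with more than $N$ elements. There is a feature model on $[N]$, with features in $\mathbb F^N$ and $v^*=1$, such that as $N\to\infty$,*

$$
\mathcal E^*(q)\to0\qquad\text{and}\qquad L_k^*(q)\to1\quad\text{for }k\le\sqrt N/\log^4N.
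$$

*Proof.* **Step 1: a monotone formula.** Let $a$ be the largest integer with $4^a\le N/\log^7N$. Choose an integer $a_0\ge18$, and put $\lambda=2^{2a_0+1}$ and $J=2^{\lambda-a_0}$. We let $a_0\to\infty$ so slowly that $a_0<a$ and $J\lambda\le\log N$. As long as $a_j<a$, define

$$
b_j=\min\big(\lfloor a_j/2\rfloor,\ a-a_j+1\big),\qquad h_j=4^{b_j},\qquad a_{j+1}=a_j+b_j-1.
$$

The sequence increases strictly and ends at $a_d=a$ for some $d$. Every step except possibly the last has $a_{j+1}\ge\frac32(a_j-1)\ge\sqrt2\,a_j$. Hence $2^{d/2}\le a$, that is, $8^d\le a^6$.

The formula is a tree. Its root is an AND gate, whose children are the leaf $v^*$ and $J$ OR gates. Each OR gate has $\lambda$ children, which form level $0$. For $j<d$, each node at level $j$ is a majority gate with $2h_j-1$ children at level $j+1$. The nodes at level $d$ are leaves. The total number of leaves is at most

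$$
1+J\lambda\prod_{j<d}2h_j=1+J\lambda\,8^d4^{a-a_0}\le1+(\log N)\,a^64^a\le N,
$$

where we used $a\le\log N/\log4$. Identify the leaves with distinct vertices of $[N]$.

The leaf $v^*$ is *live*. Each other leaf is independently live with probability $1/(2\max(q,1-q))$. Otherwise it is *frozen*, to false if $q>1/2$ and to true if $q<1/2$. A live leaf is true exactly when it belongs to $S$. The level-$d$ leaves are then independent fair bits, and so are the nodes within each level. Given all truth values, the true level-$d$ leaves are live independently, each with probability at least $q$.

**Step 2: many pivotal vertices.** Condition on $v^*\in S$. The formula is false with probability at most $J2^{-\lambda}=2^{-a_0}=o(1)$. When it is true, let $P$ be the set of $w\in S$ whose removal from $S$ makes it false. Then $v^*\in P$.

Call a level-$0$ node *tight* if it is the only true child of its OR gate. Call a node at level $j+1$ tight if it is true, its parent is tight, and that parent has exactly $h_j$ true children. When the formula is true, every live tight leaf belongs to $P$.

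Let $Z_j$ count the tight nodes at level $j$. Then $Z_0$ is binomial with mean $J\lambda2^{-\lambda}=2^{a_0+1}$. Given the truth values at levels $0,\dots,j$, the variable $Z_{j+1}/h_j$ has law $\operatorname{Bin}(Z_j,\pi_j)$, where

$$
\pi_j=2\binom{2h_j}{h_j}4^{-h_j}\ge h_j^{-1/2}=2^{-b_j}.
$$

If $Z_j\ge2^{a_j}$, this binomial has mean at least $2^{a_j-b_j}\ge2^{a_j/2}$. If it reaches half its mean, then $Z_{j+1}\ge2^{a_j+b_j-1}=2^{a_{j+1}}$. A binomial of mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Therefore

$$
\mathbb P(Z_d<2^a)\le\exp(-2^{a_0}/4)+\sum_{i\ge a_0}\exp(-2^{i/2}/8)=o(1).
$$

Thus, with probability tending to one, the formula is true and

$$
|P|\ge\frac q2\,2^a\ge\frac{q\sqrt N}{4\log^{7/2}N}. \tag{6}
$$

**Step 3: a linear representation.** We use the standard composition of Shamir's threshold scheme [5, 19]. Give the root a basis vector $t$. Consider a gate with vector $y$ that is true when at least $h$ of its children are true. Introduce new basis vectors $z_1,\dots,z_{h-1}$, and give its $i$th child the vector

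$$
y+\xi_iz_1+\dots+\xi_i^{h-1}z_{h-1},
$$

where the $\xi_i$ are distinct nonzero elements of $\mathbb F$. The total dimension is at most the number of leaves, and hence at most $N$.

The vectors of the true leaves span $t$ exactly when the formula is true. Indeed, by interpolation, the vectors of any $h$ children span that of their parent, which proves one direction. If the formula is false, we construct from the root downward a linear functional that equals $1$ on $t$ and vanishes on every true node. At a true gate, set it to zero on all the new basis vectors. At a false gate, choose its values on them so that the resulting polynomial of degree at most $h-1$ vanishes at the points $\xi_i$ of the true children. There are at most $h-1$ such points, so this is possible whatever the constant term.

Pass to the quotient $\mathcal U$ by the span of the leaves frozen to true. The image of $t$, still denoted $t$, is nonzero because the formula is false without $v^*$. Let $y_w\in\mathcal U$ be the vector of $w$ if $w$ is a live leaf, and let $y_w=0$ for all other $w\in[N]$. For every $S$, the formula is true exactly when $t\in\operatorname{span}\{y_w:w\in S\}$.

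Fix a nonzero $t_0\in\mathbb F^N$. Let $\Lambda:\mathcal U\to\mathbb F^N$ be uniform among injective linear maps with $\Lambda t=t_0$, and let the $\gamma_w$ be independent and uniform on $\mathbb F\setminus\{0\}$. The features are

$$
Y_w=\gamma_w\Lambda y_w.
$$

The test that accepts when $t_0$ lies in the span of the observed features evaluates the formula. Its error is $o(1)$ by Step 2.

**Step 4: pivotal vertices are indistinguishable.** Condition on $S$ and on the set of frozen leaves, and suppose that the formula is true. Consider the linear relations

$$
c_0t+\sum_{w\in S}c_wy_w=0.
$$

Let $w\in P$. No relation has $c_0=0$ and $c_w\ne0$, since removing $w$ would then leave the span unchanged. Some relation has $c_0=1$, and its coefficient $\beta_w$ at $w$ is nonzero because $w\in P$. It follows that every relation satisfies $c_w=\beta_wc_0$.

The relations among $t_0$ and $(Y_w)_{w\in S}$ are obtained by replacing each $c_w$ with $c_w/\gamma_w$. Their coordinates outside $P$, including $c_0$, range over a space that does not depend on $(\gamma_w)_{w\in P}$. Their coordinate at $w\in P$ equals $c_0\beta_w/\gamma_w$. The ratios $\beta_w/\gamma_w$ are independent and uniform on $\mathbb F\setminus\{0\}$. Hence the law of this relation space is invariant under permutations of $P$.

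Given all the $\gamma_w$, the tuple $(Y_w)_{w\in S}$ is uniform among tuples that have exactly this relation space with $t_0$. This is because the stabilizer of $t_0$ in $\operatorname{GL}_N(\mathbb F)$ acts transitively on such tuples and preserves the law of $\Lambda$. So the law of $(Y_w)_{w\in S}$ is also invariant under permutations of $P$. Lemma 15 and (6) now give $L_k^*(q)\to1$. ∎

**Lemma 19.** *Let $Y$ be a feature model on $[m']$ with features in $\{0,1\}^B$, where $B\ge1$ and $B\log m=o(m-m')$. There is a random graph $H$ on $[m]$, without features, with the following properties at rate $q$, uniformly over $v\in[m']$. Its Bayes existence error is at most that of $Y$ plus $o(1)$. Its Bayes level-$k$ error is at least that of $Y$, for every $k$.*

*Proof.* Prefix each feature with a $1$, and append the reversal of the result, to obtain a palindrome of length $2B+2$. Among the $m-m'$ new vertices, choose disjoint *marker* classes $U_1,\dots,U_{2B+2}$, each of size $\lceil(2/q)\log m\rceil$. There are $o(m-m')$ markers. Give every other new vertex the all-zero string. Join $U_i$ completely to $U_{i+1}$, and join a non-marker to all of $U_i$ when the $i$th bit of its string is zero. There are no other edges.

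With probability $1-o(1)$, the sample meets every marker class and contains at least $q(m-m')/2$ vertices with the all-zero string. Each sampled marker then has at least that degree, while each non-marker has degree $o(m-m')$. So the markers can be recognized.

A path on at least four vertices has no two vertices with equal neighborhoods. The subgraph on the sampled markers therefore determines their classes, and the order of the classes up to reversal. As the strings are palindromes, they can all be read, and the first bit identifies the vertices from $[m']$. Any test for $Y$ can then be applied.

Conversely, from an obfuscated sample of $Y$ we can simulate an obfuscated sample of $H$, by sampling the new vertices, adding the edges and relabeling uniformly. A scheme for $H$ thus gives a scheme for $Y$ once the new vertices are removed from its list, and this removal increases no rank. ∎

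*Proof of Theorem 14.* In Lemma 18, take $|\mathbb F|$ to be a power of two in $(N,2N]$, so that a feature occupies $O(N\log N)$ bits.

For part 1, take $m'=N=\lfloor m/\log^3m\rfloor$. Then $B\log m=O(m/\log m)$, so Lemma 19 applies. Moreover $\sqrt N/\log^4N\ge\sqrt m/\log^6m$ for large $m$.

For part 2, take $m'=m-\lceil m/\log m\rceil$ and $N=\lfloor\sqrt m/\log^2m\rfloor$. Extend the model of Lemma 18 to $[m']$ by giving the additional vertices the zero vector. This leaves the test unchanged. It does not help nomination, since those vertices can be simulated. Now form the superposition. Since $m^{1/4}/\log^5m\le\sqrt N/\log^4N$ for large $m$, Lemma 16 gives the required limits uniformly over $v\in[m']$.

It remains to shorten the features. The number of $v$ with $Y_w^v\ne0$ is stochastically dominated by $1+\operatorname{Bin}(m'-1,(N-1)/(m'-1))$. By a Chernoff bound, with probability $1-o(1)$ it is at most $3N$ for every $w$. Replace the feature of $w$ by the list of pairs $(v,Y_w^v)$ with $Y_w^v\ne0$, or by the empty list if there are more than $3N$ such pairs. This is a fixed function of each feature, so it cannot help nomination, and it adds $o(1)$ to the error of the tests. The new features have $B=O(N^2\log m)$ bits. Hence $B\log m=O(m/\log^2m)=o(m-m')$, and Lemma 19 completes the proof. ∎

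## References

[1] J. Agterberg, Y. Park, J. Larson, C. White, C. E. Priebe and V. Lyzinski. Vertex nomination, consistent estimation, and adversarial modification. *Electronic Journal of Statistics*, 14, 2020.

[2] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld and N. Xie. Testing $k$-wise and almost $k$-wise independence. *STOC*, 2007.

[3] J. F. Banzhaf. Weighted voting doesn't work: a mathematical analysis. *Rutgers Law Review*, 19, 1965.

[4] A. Beimel, A. Gabizon, Y. Ishai and E. Kushilevitz. Distribution design. *ITCS*, 2016.

[5] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

[6] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

[7] A. Bishop, M. Green, Y. Ishai, A. Jain and P. Lou. Fully anonymous secret sharing. Cryptology ePrint Archive, 2025/1984.

[8] L. Ganassali, L. Massoulié and M. Lelarge. Impossibility of partial recovery in the graph alignment problem. *COLT*, 2021.

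[9] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[10] D. Huang, X. Song and P. Yang. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428.

[11] M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

[12] E. Kazemi, L. Yartseva and M. Grossglauser. When can two unlabeled networks be aligned under partial overlap? *Allerton Conference*, 2015.

[13] A. Levi and Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.

[14] K. Levin, C. E. Priebe and V. Lyzinski. Vertex nomination in richly attributed networks. arXiv:2005.02151.

[15] V. Lyzinski, K. Levin and C. E. Priebe. On consistent vertex nomination schemes. *Journal of Machine Learning Research*, 20, 2019. arXiv:1711.05610.

[16] V. Lyzinski and D. L. Sussman. Matchability of heterogeneous networks pairs. arXiv:1705.02294.

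[17] E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 23, 2003.

[18] H. G. Patsolic, Y. Park, V. Lyzinski and C. E. Priebe. Vertex nomination via seeded graph matching. arXiv:1705.00674.

[19] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

[20] R. Shokri, M. Stronati, C. Song and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE Symposium on Security and Privacy*, 2017.

[21] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

[22] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Transactions on Information Theory*, 68, 2022.
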